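\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{The Sharp Constant in the Bayesian $\alpha$-Cram\'er-Rao Inequality for Biased Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative $\alpha$-entropy induces a Riemannian metric on a statistical model equipped with a prior. From this metric, Mishra and Kumar obtained a Bayesian Cram\'er-Rao inequality for an escort-weighted risk. Unlike the classical van Trees inequality, it is restricted to unbiased estimators. We determine what is lost when this restriction is removed. Nothing is lost if $\alpha=1$ or $\alpha\ge2$. For every other $\alpha>0$, the inequality already fails on two letters. On $d$ letters it is restored by a constant factor, and we prove that the best factor is asymptotic to
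\[
\frac{9}{4\alpha|\alpha-1|}\cdot\frac{\log\log d}{\log d}.
\]
The lower bound holds for vector parameters, and $\log d$ may be replaced by any large upper bound on the oscillation of the R\'enyi entropy over the model. Sharpness follows from Cantor-type models, in which the risk and the averaged $\alpha$-Fisher information can also be made to tend to zero together.
\end{abstract}

\begin{IEEEkeywords}
Bayesian bounds, escort distribution, relative $\alpha$-entropy, R\'enyi entropy, van Trees inequality.
\end{IEEEkeywords}

\section{Introduction}
A divergence on a family of probability distributions determines a Riemannian metric by Eguchi's construction \cite{Eguchi}. For relative entropy this is the Fisher metric, whose inverse is the Cram\'er-Rao lower bound (CRLB) for unbiased estimators \cite{AN}. When the parameter has a prior, the corresponding result is the van Trees inequality, or \emph{Bayesian CRLB} \cite{VT,GL,GS}. Its main advantage is that it applies to every estimator. This matters because Bayes estimators are generally biased, and many models have no unbiased estimator at all.

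Replacing relative entropy by \emph{relative $\alpha$-entropy} \cite{Sun} brings in the R\'enyi entropy and the \emph{$\alpha$-escort} of a distribution $p$,
\[
H_\alpha(p):=\frac1{1-\alpha}\log\sum_xp(x)^\alpha,\qquad p^{(\alpha)}(x):=\frac{p(x)^\alpha}{\sum_yp(y)^\alpha}.
\]
The resulting metric $G^{(\alpha)}(\theta)$ is the covariance matrix of the score $\nabla\log p_\theta$ under $p_\theta^{(\alpha)}$, and Kumar and Mishra \cite{KM} derived from it a deterministic $\alpha$-CRLB. In \cite{MK} (see also \cite{MK2}), Mishra and Kumar included a prior $\lambda$ and arrived at the metric $\lambda(G^{(\alpha)}+J^\lambda)$, where $J^\lambda:=(\nabla\log\lambda)(\nabla\log\lambda)^T$. Their \emph{Bayesian $\alpha$-CRLB} states that every unbiased estimator $\hat\theta$ satisfies\footnote{The left side is printed in \cite{MK} with $\lambda p_\theta$ inside a variance, which amounts to the weight $\lambda^2$. The two sides then scale differently under $\theta\mapsto c\theta$. We use the weight $\lambda$. It gives the classical bound at $\alpha=1$, and with it (\ref{eq:MK}) follows from the deterministic $\alpha$-CRLB by Jensen's inequality.}
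\begin{equation}\label{eq:MK}
E_\lambda[R]\ge\cI^{-1},\qquad \cI:=E_\lambda[G^{(\alpha)}+J^\lambda],
\end{equation}
in the sense of quadratic forms, where
\begin{equation}\label{eq:risk}
R(\theta):=\sum_x\frac{p_\theta(x)^2}{p^{(\alpha)}_\theta(x)}\,(\hat\theta(x)-\theta)(\hat\theta(x)-\theta)^T.
\end{equation}
Thus $R$ is the second moment of $(p_\theta/p_\theta^{(\alpha)})(\hat\theta-\theta)$ under the escort. At $\alpha=1$ it is the mean squared error matrix.

It is natural to ask how much of (\ref{eq:MK}) survives for biased estimators. The usual proof of the van Trees inequality does not answer this, because the score has mean $\nabla\log\|p_\theta\|_\alpha$, rather than zero, under the escort. The related results known to us do not answer it either. The escort inequalities of Naudts \cite{Naudts} and of Dhadumia and Kumar \cite{DK} are deterministic. Bercher's inequalities \cite{Bercher} allow bias, but its derivative appears in the bound. The weighted and augmented Bayesian bounds of \cite{BMZ,GL,Young} cover all estimators, but use information terms other than $\cI$.

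In this paper, we study the largest number $c_\alpha(d)$ such that
\begin{equation}\label{eq:c}
E_\lambda[R]\ge c_\alpha(d)\,\cI^{-1}
\end{equation}
for all models on at most $d$ letters, all priors and all estimators. For $d\ge2$, we show that $c_\alpha(d)=1$ exactly when $\alpha=1$ or $\alpha\ge2$. Our main result is that, for all remaining orders,
\[
c_\alpha(d)\sim\frac{9}{4\alpha|\alpha-1|}\cdot\frac{\log\log d}{\log d}\qquad(d\to\infty).
\]
So a biased estimator can beat (\ref{eq:MK}) by an unbounded factor, but this factor grows more slowly than $\log d$.

Section~\ref{sec:prelim} fixes the setting and reduces the problem to a scalar parameter. Section~\ref{sec:orders} identifies the orders with $c_\alpha(d)=1$. Section~\ref{sec:lower} proves the inequality behind the lower bound, and Section~\ref{sec:upper} constructs the extremal models. The main theorem is stated and deduced in Section~\ref{sec:main}, and Section~\ref{sec:conc} concludes.

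\section{Preliminaries on Models and Escorts}\label{sec:prelim}
A \emph{model} is a family of strictly positive distributions $p_\theta$ on a finite alphabet, of class $C^1$ in $\theta\in\Theta$, where $\Theta\subset\R^m$ is open. A \emph{prior} is a $C^1$ probability density on $\R^m$ that vanishes outside $\Theta$. We assume that $\cI$ is finite. It is positive definite because $E_\lambda[J^\lambda]$ is. Logarithms are natural, and $|B|$ is the Lebesgue measure of $B$.

\begin{lemma}\label{lem:lines}
Suppose that $E_\lambda[R]\,\cI\ge c$ for every restriction of a given model to a line, with every scalar prior and estimator. Then $E_\lambda[R]\ge c\,\cI^{-1}$ for the model itself, with every prior and estimator.
\end{lemma}
\begin{IEEEproof}
Fix $u\ne0$ and put $v=\cI^{-1}u/(u^T\cI^{-1}u)$. Write $\theta=z+tv$ with $u^Tz=0$, so that $t=u^T\theta$. Condition on $z$ and estimate $t$ by $u^T\hat\theta$. For almost every $z$,
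\[
E[u^TRu\mid z]\;E[v^T(G^{(\alpha)}+J^\lambda)v\mid z]\ge c.
\]
The Cauchy-Schwarz inequality gives $(u^TE_\lambda[R]u)(v^T\cI v)\ge c$, and $v^T\cI v=1/(u^T\cI^{-1}u)$.
\end{IEEEproof}

From now on $m=1$, except in the statement of the main theorem. Put
\[
\beta:=2/\alpha,\qquad t_x:=\hat\theta(x),\qquad\psi_x(\theta):=\sqrt{p^{(\alpha)}_\theta(x)},\qquad\mu:=\log\sum_x\psi_x^\beta.
\]
We call $\psi_x$ the \emph{amplitude} of $x$. Writing $p_x(\theta)=p_\theta(x)$, we have $\sum_x\psi_x^2=1$ and
\begin{equation}\label{eq:dict}
p_x=\psi_x^\beta e^{-\mu},\qquad R=\sum_x\frac{p_x^2(\theta-t_x)^2}{\psi_x^2},\qquad G^{(\alpha)}=\beta^2\sum_x(\psi_x')^2,\qquad\mu=\frac{\alpha-1}{\alpha}H_\alpha(p_\theta).
\end{equation}

We use Hardy's inequality \cite{HLP} in the form $\int_\R(\psi(\theta)-\psi(t))^2(\theta-t)^{-2}d\theta\le4\int_\R(\psi')^2$, and two standard facts about the line.

\begin{lemma}\label{lem:cover}
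Let $B\subset\R$ be measurable.
\begin{enumerate}
\item For every $t$, $\int_B(\theta-t)^2d\theta\ge|B|^3/12$.
\item A finite family of bounded intervals has a subfamily with the same union $U$ that covers no point more than twice. Hence, if $|B\cap I|\le\kappa|I|$ for each interval $I$ of the family, then $|B\cap U|\le2\kappa|U|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The integral is smallest for an interval centred at $t$. Among three intervals with a common point, one lies in the union of the other two. So a minimal subfamily with union $U$ has the stated property.
\end{IEEEproof}

\section{Orders for Which Unbiasedness Is Not Needed}\label{sec:orders}
\begin{theorem}\label{thm:orders}
Let $d\ge2$. Then $c_\alpha(d)=1$ if $\alpha=1$ or $\alpha\ge2$, and $c_\alpha(d)<1$ for all other $\alpha>0$.
\end{theorem}
\begin{IEEEproof}
The van Trees inequality \cite{VT,GL,GS} is the statement $c_1(d)\ge1$. Let $\alpha\ge2$. Let $E_0$ denote expectation under the uniform distribution on the alphabet, and let $f$ be the density of $p_\theta$ relative to it. Since $E_0f^\alpha\ge1$, we have $E_0f^{\alpha-2}\le(E_0f^\alpha)^{1-2/\alpha}\le E_0f^\alpha$. Therefore
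\[
R(\theta)=E_0[f^\alpha]\,E_0[f^{2-\alpha}(\hat\theta-\theta)^2]\ge E_0[f^{\alpha-2}]\,E_0[f^{2-\alpha}(\hat\theta-\theta)^2]\ge(E_0\hat\theta-\theta)^2.
\]
So $E_\lambda[R]$ is at least the variance of $\lambda$. This variance is at least $1/E_\lambda[J^\lambda]$, by the van Trees inequality for a one-letter model. Hence $c_\alpha(d)\ge1$.

For the upper bounds, let $\lambda$ be standard normal, so that $E_\lambda[J^\lambda]=1$. Take $p_\theta(\pm1)\propto e^{\pm\eta\theta}$ and $\hat\theta(\pm1)=\pm t$, where $t=(2-\alpha)\eta$. Then $G^{(\alpha)}\le\eta^2$ and
\[
R=\frac{\cosh\alpha\eta\theta}{\cosh^2\eta\theta}\big[(\theta^2+t^2)\cosh t\theta-2t\theta\sinh t\theta\big].
\]
Expanding gives $E_\lambda[R]=1+[3(1-\alpha)^2-(2-\alpha)^2]\eta^2+O(\eta^4)$, and so
\[
E_\lambda[R]\,\cI\le1-2\alpha(1-\alpha)\eta^2+O(\eta^4).
\]
Thus $c_\alpha(d)\le1$ for all $\alpha$, with strict inequality for $\alpha<1$.

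Finally, let $1<\alpha<2$, so that $1<\beta<2$. Take a smooth nonzero $\phi\ge0$ supported in $[0,1]$, and put $z=\eta\phi(a(\theta-a))$. Let $p_\theta(1)/p_\theta(0)=z^\beta$, $\hat\theta(0)=0$ and $\hat\theta(1)=a$. Then
\[
R=\frac{1+z^2}{(1+z^\beta)^2}\big[\theta^2+z^{2\beta-2}(\theta-a)^2\big],\qquad G^{(\alpha)}=\frac{\beta^2(z')^2}{(1+z^2)^2}.
\]
The substitution $\theta=a+y/a$ yields
\[
\lim_{a\to\infty}\frac{E_\lambda[R]+\cI-2}{a\lambda(a)}=-2\eta^\beta\int_0^1e^{-y}\phi(y)^\beta dy+O(\eta^2).
\]
Hence $E_\lambda[R]+\cI<2$ for small $\eta$ and then large $a$. By dominated convergence, this persists when a small constant is added to $z$ to make the model positive. It follows that $E_\lambda[R]\,\cI<1$.
\end{IEEEproof}

\section{An Inequality for Escort Amplitudes}\label{sec:lower}
We first bound the product of risk and information on the unit interval. The prior is restored in Section~\ref{sec:main}.

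\begin{theorem}\label{thm:core}
Fix $\beta>1$. Let $\psi_x$ be finitely many positive $C^1$ functions on $[0,1]$ with $\sum_x\psi_x^2=1$. Put $\mu=\log\sum_x\psi_x^\beta$ and $p_x=\psi_x^\beta e^{-\mu}$. Suppose that $\max\mu-\min\mu\le\Delta$, and let $L=\log\Delta$. Then, for all real $t_x$,
\begin{equation}\label{eq:core}
\Big(\sum_x\int_0^1\frac{p_x^2(\theta-t_x)^2}{\psi_x^2}\,d\theta\Big)\Big(\sum_x\int_0^1(\psi_x')^2d\theta+\frac2L\Big)\ge(1-o(1))\frac{9L}{16\Delta}
\end{equation}
as $\Delta\to\infty$, where the error term depends only on $\beta$ and $\Delta$.
\end{theorem}

The idea is as follows. If the product is small, a typical letter is likely only on a short interval, although its amplitude stays appreciable on a much longer window. To suppress the letter on the rest of its window, $\mu$ must be larger there by about $L$. Windows can therefore be nested only about $\Delta/L$ deep.

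Fix $\delta\in(0,1/4)$ and let $\Delta$ be large. In this section, constants and error terms depend only on $\beta$ and $\delta$. We write $a\lessapprox b$ if $a\le L^Cb$ for such a constant $C$, and $a\approx b$ if $a\lessapprox b\lessapprox a$. The \emph{layers} are the sets $D_i=\{\theta\in[0,1]:i\le\mu<i+1\}$, $i\in\mathbb Z$. At most $\Delta+2$ of them are nonempty.

We may assume that $t_x\in[0,1]$, since clipping $t_x$ does not increase the left side of (\ref{eq:core}). Extend $\psi_x$ continuously, so that it is linear on $[-L,0]$ and on $[1,1+L]$ and zero outside $(-L,1+L)$. Define
\[
s_x=\psi_x(t_x),\quad W_x=\frac{s_x^2}{\int_\R(\psi_x')^2},\quad P_x=\int_0^1p_x,\quad f_x=\frac{p_x}{P_x},\quad v_x=\int_0^1\Big(\frac{s_xf_x}{\psi_x}\Big)^2(\theta-t_x)^2d\theta.
\]
Under the uniform prior, $P_x$ is the probability, or \emph{mass}, of $x$, and $f_x$ is its posterior density. The left side of (\ref{eq:core}) equals $(\sum_xP_x^2v_x/s_x^2)(\sum_xs_x^2/W_x)$. It is therefore at least $\varepsilon^2$, where
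\[
\varepsilon:=\sum_xP_x\sqrt{v_x/W_x}.
\]
It suffices to bound $\varepsilon$ from below, and we may assume that $\varepsilon^2\le L/\Delta$.

The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:frozen}
|\psi_x(\theta)/s_x-1|\le\sqrt{|\theta-t_x|/W_x}.
\end{equation}
The \emph{window} $I_x\subset[-L,1+L]$ is the component of $\{\psi_x>s_x/L\}$ that contains $t_x$. If $I_x=(t_x-l_-,t_x+l_+)$, then Cauchy-Schwarz on each side of $t_x$ gives $1/W_x\ge(1-1/L)^2(1/l_-+1/l_+)$. Hence
\begin{equation}\label{eq:window}
l_\pm\ge W_x/2,\qquad|I_x|\ge4(1-1/L)^2W_x.
\end{equation}

\begin{lemma}\label{lem:regular}
There is a set of letters, called \emph{regular}, of total mass $1-o(1)$, such that each regular $x$ has a set $A_x\subset[0,1]$ and a level $\mu_x$ with the following properties.
\begin{enumerate}
\item $\int_{A_x}f_x\ge1-L^{-1/2}$ and $|A_x|\approx W_x/\Delta$.
\item On $A_x$, we have $|\theta-t_x|\lessapprox W_x/\Delta$ and $|\mu-\mu_x|=O(\log L)$.
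\item For every real $r$, the set $T=I_x\cap\{\theta\in[0,1]:\mu\le\mu_x+r\}$ satisfies
\begin{equation}\label{eq:level}
\int_T(\theta-t_x)^2d\theta\lessapprox e^{2r}(W_x/\Delta)^3,\qquad|T|\lessapprox e^{2r/3}W_x/\Delta.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw $\theta$ uniformly from $[0,1]$, and then $x$ with probability $p_x(\theta)$. We claim that, with probability $1-O(1/L)$,
\[
\text{(a) }v_x\le\frac{L^3W_x}\Delta,\qquad\text{(b) }|\theta-t_x|\le L^2v_x,\qquad\text{(c) }f_x(\theta)\ge\frac1{L^3v_x},\qquad\text{(d) }\frac{v_x}{f_x(\theta)^2}\ge\frac{(W_x/\Delta)^3}{L^{2\beta+4}}.
\]
By Markov's inequality, (a) fails with probability at most $\varepsilon\sqrt{\Delta/L^3}\le1/L$. Next, use $\psi_x^2\le2s_x^2+2(\psi_x-s_x)^2$ with the Cauchy-Schwarz and Hardy inequalities to get
\[
\Big(\int_{|\theta-t_x|>L^2v_x}f_x\Big)^2\le v_x\int_{|\theta-t_x|>L^2v_x}\frac{\psi_x^2\,d\theta}{s_x^2(\theta-t_x)^2}\le\frac4{L^2}+\frac{8v_x}{W_x}.
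\]
So the event that (a) holds and (b) fails has probability $O(1/L)$. Integrating $f_x$ over the interval in (b) shows that (b) holds and (c) fails with probability at most $2/L$.

Suppose that $(\theta,x)$ satisfies (a) and (b). Then $\theta\in I_x$ and $\psi_x(\theta)=(1+o(1))s_x$, by (\ref{eq:frozen}). If $\xi\in I_x\cap[0,1]$ and $\mu(\xi)\le\mu(\theta)+r$, then, as $\beta>1$,
\[
\frac{s_xf_x(\xi)}{\psi_x(\xi)}=f_x(\theta)\,e^{\mu(\theta)-\mu(\xi)}\,\frac{s_x\psi_x(\xi)^{\beta-1}}{\psi_x(\theta)^\beta}\ge\tfrac12f_x(\theta)e^{-r}L^{1-\beta}.
\]
The definition of $v_x$ now gives
\begin{equation}\label{eq:level0}
\int_{I_x\cap\{\mu\le\mu(\theta)+r\}}(\xi-t_x)^2d\xi\le4L^{2\beta-2}e^{2r}\frac{v_x}{f_x(\theta)^2}.
\end{equation}
If (d) fails, take $r=1$. By Lemma~\ref{lem:cover}(1), the layer containing $\theta$ occupies a fraction $O(L^{-2}\Delta^{-1})$ of $I_x$. All windows lie in an interval of length $2L+1$. By Lemma~\ref{lem:cover}(2), the points $\theta$ for which this happens with some $x$ have measure $O(L^{-1}\Delta^{-1})$ in each layer. Summing over the layers proves the claim.

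Let $A_x$ be the set of $\theta$ for which (a)--(d) hold, and call $x$ regular if $\int_{A_x}f_x\ge1-L^{-1/2}$. The other letters have total mass $O(L^{-1/2})$. For regular $x$, conditions (a), (c) and (d) give $v_x\approx W_x/\Delta$, and $f_x\approx\Delta/W_x$ on $A_x$. Hence $|A_x|\approx W_x/\Delta$. Since $f_x=\psi_x^\beta e^{-\mu}/P_x$, the oscillation of $\mu$ on $A_x$ is $O(\log L)$. Let $\mu_x$ be any value of $\mu$ on $A_x$. Then (\ref{eq:level}) follows from (\ref{eq:level0}) and Lemma~\ref{lem:cover}(1).
\end{IEEEproof}

We next remove a small set of parameter values, after which the windows will be separated exactly. Put $\gamma=\Delta^{-\delta}$ and $h=(1-3\delta)L$, so that $e^h=\gamma^3\Delta$. For regular $y$, let
\[
K_y=[t_y-\gamma^2W_y,\,t_y+\gamma^2W_y],\qquad N_y=\{\theta\in I_y\cap[0,1]:\mu(\theta)\le\mu_y+h\}.
\]
Then $A_y\subset K_y\cap N_y$, and both components of $I_y\setminus K_y$ have length at least $W_y/4$. Let $Z$ be the set of $\theta$ such that, for some regular $y$, we have $\theta\in N_y$ and at least one of the following holds:
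\begin{itemize}
\item[(i)] $\theta\notin K_y$;
\item[(ii)] $\mu(\theta)\le\mu_y-h/2$;
\item[(iii)] $\theta\in A_x$ for some regular $x$ with $W_x\le\gamma W_y$.
\end{itemize}

\begin{lemma}\label{lem:Z}
$|Z|\le1/L$.
\end{lemma}
\begin{IEEEproof}
Let $\theta\in Z\cap D_i$, with $y$ as in the definition. In case (i), the first bound in (\ref{eq:level}), with $r=h+1$, gives
\[
|D_i\cap(I_y\setminus K_y)|\lessapprox(\gamma^2W_y)^{-2}e^{2h}(W_y/\Delta)^3=\gamma^2W_y/\Delta.
\]
So $D_i$ occupies a fraction $\lessapprox\gamma^2/\Delta$ of the component of $I_y\setminus K_y$ containing $\theta$. In case (ii), the second bound in (\ref{eq:level}) shows that $D_i$ occupies a fraction $\lessapprox e^{-h/3}/\Delta$ of $I_y$. Apply Lemma~\ref{lem:cover}(2) and sum over $i$. These two cases contribute measure $\lessapprox\gamma^2+e^{-h/3}$.

Now suppose that (iii) holds while (i) and (ii) fail. Then $|\mu_y-i|\le h+1$ and $\theta\in K_x\cap K_y$. The interval $(t_x-W_x/2,t_x+W_x/2)$ contains $\theta$, and lies both in $I_x$ and in $V_y:=(t_y-\gamma W_y,t_y+\gamma W_y)$. By (\ref{eq:level}) with $r=O(\log L)$, the layer $D_i$ occupies a fraction $\lessapprox1/\Delta$ of this interval. So the points of $D_i$ in this case have measure $\lessapprox|U_i|/\Delta$, where $U_i$ is the union of the $V_y$ over all regular $y$ with $|\mu_y-i|\le h+1$.

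For these $y$, we have $|V_y|\lessapprox\gamma\Delta|A_y|$ and $A_y\subset V_y\cap\{|\mu-i|\le L\}$. Passing to a subfamily of the $V_y$ as in Lemma~\ref{lem:cover}(2), we obtain
\[
|U_i|/\Delta\lessapprox\gamma\,\big|\{|\mu-i|\le L\}\big|.
\]
The sum over $i$ is $\lessapprox\gamma$. Thus $|Z|\lessapprox\gamma+e^{-h/3}$, and both terms are negative powers of $\Delta$.
\end{IEEEproof}

Many letters may have nearly the same posterior. The next lemma keeps one letter from each such group. Put $B_x=A_x\setminus Z$ and $h'=(1-4\delta)L$.

\begin{lemma}\label{lem:reps}
There are a set $Y$ of regular letters, with the sets $B_y$, $y\in Y$, nonempty and pairwise disjoint, and subsets $\Lambda_y\subset B_y$, such that
\begin{equation}\label{eq:reps}
\sum_{y\in Y}|\Lambda_y|=1-o(1),\qquad\varepsilon\ge(1-o(1))\sum_{y\in Y}\sqrt{\frac{|\Lambda_y|^3}{3|I_y|}},
\end{equation}
and
\begin{equation}\label{eq:sep}
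B_x\cap I_y=\emptyset\quad\text{for all distinct }x,y\in Y\text{ with }\mu_x\le\mu_y+h'.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Call a regular letter \emph{good} if $\int_{B_x}f_x\ge1-2L^{-1/2}$. Since $\sum_xP_x\int_Zf_x=|Z|\le1/L$, the good letters have total mass $1-o(1)$. We claim that, for good $x$ and $y$,
\begin{equation}\label{eq:near}
B_x\cap N_y\ne\emptyset\quad\Longrightarrow\quad f_x=(1+o(1))f_y\ \text{ on }A_x\cup A_y.
\end{equation}
Let $\theta\in B_x\cap N_y$. As $\theta\notin Z$, we have $\theta\in K_x\cap K_y$, $\mu(\theta)>\mu_y-h/2$ and $W_x>\gamma W_y$. Suppose that $W_y\le\gamma W_x$. Then $A_y\subset K_y\subset I_x$, and $\mu\le\mu_x+h/2+O(\log L)$ on $A_y$. So $A_y\subset N_x$. Condition (iii), with $x$ and $y$ exchanged, gives $A_y\subset Z$, which is impossible for a good letter. Hence $W_y>\gamma W_x$.

Every point of $A_x\cup A_y$ is therefore within distance $3\gamma^2\max(W_x,W_y)\le3\gamma\min(W_x,W_y)$ of both $t_x$ and $t_y$. By (\ref{eq:frozen}), the ratio $f_x/f_y=(P_y/P_x)(\psi_x/\psi_y)^\beta$ is constant on this set, up to a factor $1+o(1)$. Both densities have integral $1-o(1)$ over the set, and (\ref{eq:near}) follows.

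For good letters, write $x\sim y$ if $\|f_x-f_y\|_1\le1$. If $x\sim y$, then $B_x$ meets $B_y\subset N_y$, so (\ref{eq:near}) applies. Conversely, the conclusion of (\ref{eq:near}) implies $\|f_x-f_y\|_1=o(1)$. By the triangle inequality, $\sim$ is an equivalence relation, and $x\sim y$ if and only if $B_x$ meets $N_y$. From each class choose a letter $y$ that minimizes $v_y/W_y$, and let $Y$ be the set of chosen letters. The sets $B_y$ are then disjoint. Also (\ref{eq:sep}) holds, because $\mu_x\le\mu_y+h'$ implies $\mu\le\mu_y+h$ on $B_x$.

Let $\bar P_y$ be the total mass of the class of $y$. Define $F=\bar P_yf_y$ on each $B_y$, $y\in Y$, and $F=0$ elsewhere. By (\ref{eq:near}), on $B_y$ we have $F=(1+o(1))\sum_{x\sim y}p_x$. So there is a positive $\eta=o(1)$ with $F\le1+\eta$ and $\int_0^1F\ge1-\eta$. Consequently $F\ge1-\sqrt\eta$ on $[0,1]$, outside a set of measure at most $2\sqrt\eta$. The sets $\Lambda_y=B_y\cap\{F\ge1-\sqrt\eta\}$ therefore satisfy the first part of (\ref{eq:reps}). Moreover, by (\ref{eq:frozen}) and Lemma~\ref{lem:cover}(1),
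\[
\bar P_y^2v_y\ge\int_{\Lambda_y}\Big(\frac{s_yF}{\psi_y}\Big)^2(\theta-t_y)^2d\theta\ge(1-o(1))\frac{|\Lambda_y|^3}{12}.
\]
The choice of $Y$ gives $\varepsilon\ge\sum_{y\in Y}\bar P_y\sqrt{v_y/W_y}$. The second part of (\ref{eq:reps}) now follows from (\ref{eq:window}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:core}]
We first discard the windows that leave $[0,1]$. Suppose that $0\in I_x\cap I_y$, where $x,y\in Y$ are distinct and $\mu_x\le\mu_y$. By (\ref{eq:sep}), $B_x$ lies to the right of $I_y$, and hence so does the right component of $I_x\setminus K_x$. These right components are thus pairwise disjoint, among windows containing $0$. For such letters $\sum W_y\le4(L+1)$, and so $\sum|\Lambda_y|\lessapprox1/\Delta$. The same argument applies at $1$. After discarding these letters, (\ref{eq:reps}) still holds and all windows lie in $[0,1]$.

Group the remaining letters into \emph{bands} according to the value of $\lfloor\mu_y/h'\rfloor$. Number the nonempty bands $1,\dots,n$ in increasing order, so that $n\le\Delta/h'+2$. Let $b_j$ be the sum of $|\Lambda_y|$ over band $j$, and let $u_j=1-\sum_{i<j}b_i$.

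By (\ref{eq:sep}), the windows of band $j$ avoid the sets $\Lambda_x$ of all earlier bands, so their union has measure at most $u_j$. Each of these windows also contains a nonempty set $B_y$ that the others avoid. None is covered by the others, so no point lies in three of them. Their total length is therefore at most $2u_j$. Two applications of H\"older's inequality to (\ref{eq:reps}) give
\begin{equation}\label{eq:holder}
(1+o(1))\,\varepsilon\ge\sum_{j=1}^n\sqrt{\frac{b_j^3}{6u_j}}\ge\frac1{\sqrt{6n}}\Big(\sum_{j=1}^nb_ju_j^{-1/3}\Big)^{3/2}.
\end{equation}
Since $\varepsilon=o(1)$, the first inequality shows that $b:=\max_jb_j=o(1)$. Also $u_{n+1}=o(1)$. Hence
\[
\sum_jb_ju_j^{-1/3}\ge\int_{u_{n+1}}^1(u+b)^{-1/3}du=\frac32-o(1).
\]
We conclude that $\varepsilon^2\ge(1-o(1))\,9/(16n)\ge(1-o(1))(1-4\delta)\,9L/(16\Delta)$. As $\delta$ was arbitrary, the theorem follows.
\end{IEEEproof}

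\section{An Extremal Family of Models}\label{sec:upper}
Near equality in (\ref{eq:holder}) requires $u_j^{2/3}$ to decrease almost linearly in $j$. We build a Cantor-type model with this profile.

\begin{theorem}\label{thm:models}
Let $0<\alpha<2$, $\alpha\ne1$, and fix an integer $k\ge2$. There are integers $d_n$ with $\log d_n\sim\frac\alpha{|\alpha-1|}n\log n$ such that the following holds. For each large $n$ and each $\tau\in[1,n]$, some smooth model on at most $d_n$ letters, with $\Theta=(0,1)$, has an estimator for which
\begin{equation}\label{eq:models}
\int_0^1R\le(1+o(1))\frac\sigma{12\tau},\qquad\int_0^1G^{(\alpha)}\le(1+o(1))\,2\beta^2\tau\sigma,\qquad\text{where }\sigma:=\sqrt{\frac{27k}{8(k-1)n}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Constants in this proof depend only on $\alpha$ and $k$, and $\asymp$ denotes equality up to such constant factors.

\emph{1) The intervals.} For $0\le j\le n$, put $u_j=(1-\frac j{n+1})^{3/2}$ and $g_j=u_jk^{-j}$. The interval $[0,1]$ is the only \emph{gap} of generation $0$. Divide each gap of generation $j-1$ into $k$ gaps of generation $j$, each of length $g_j$, separated by $k-1$ \emph{plateaus} of equal length. Generation $j$ then has $N_j=(k-1)k^{j-1}$ plateaus, of length $\ell_j=(u_{j-1}-u_j)/N_j$. The gaps of generation $n$ are called \emph{final}. Their length is $w=g_n$, and their total length is $u_n=O(n^{-3/2})$.

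Writing $j^*=n+1-j$, we have
\[
\rho_j:=\frac{\ell_j}{g_j}=\frac k{k-1}\big[(1+1/j^*)^{3/2}-1\big]\asymp\frac1{j^*},\qquad
\sigma_j:=N_j\ell_j\sqrt{\rho_j}=\sqrt{\frac k{k-1}}\Big(\frac3{2(n+1)}\Big)^{3/2}\big(1+O(1/j^*)\big).
\]
Thus $\sigma_j=O(n^{-3/2})$ and $\sum_j\sigma_j\sim\sigma$. Set $s_j^2=\tau g_j^2\rho_j^{3/2}$ for $1\le j\le n$, and $s_{n+1}=s_n$. Then
\[
s_{j+1}\asymp s_j,\qquad s_j^2=O(\tau k^{-2j}n^{-3/2}),\qquad s_1^2\asymp\tau n^{-3/2},\qquad s_n^2\asymp\tau w^2.
\]

\emph{2) The model.} The alphabet is a union of blocks. Each block $z$ has a function $\phi_z\ge0$, and all its letters have the same estimate $t_z$.
\begin{itemize}
\item Generation $0$ has one block, with $\phi_z=1$ and $t_z=1/2$.
\item For $1\le j\le n$, generation $j$ has one block for each of its plateaus $P$. Here $t_z$ is the midpoint of $P$, and
\[
\phi_z(\theta)=s_j\Big(1-\frac{\operatorname{dist}(\theta,P)}{g_j-w/2}\Big)_+.
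\]
\item Generation $n+1$ has two blocks for each final gap, with the two endpoints of the gap as estimates. On that gap $\phi_z=s_n(\min\{y,\frac23-y\})_+$, where $y=|\theta-t_z|/w$. Elsewhere $\phi_z=0$.
\end{itemize}
At each $\theta$, at most two blocks of each generation have $\phi_z>0$. Hence $S:=\sum_z\phi_z^2$ satisfies $1\le S\le1+o(1)$.

Let $b=\lceil(n\log n)^{\alpha/|\alpha-1|}\rceil$ and $Q=b^{|\alpha-1|/\alpha}\ge n\log n$. Put $e_0=0$, and $e_j=j+\lceil\beta\rceil$ for $j\ge1$. Give a block of generation $j$ exactly $\nu_z$ letters, where $\nu_z=b^{e_j}$ if $\alpha>1$ and $\nu_z=b^{e_{n+1}-e_j}$ if $\alpha<1$. Give each of these letters probability proportional to $(\phi_z^2/\nu_z)^{1/\alpha}$. The block then has escort probability $\phi_z^2/S$. Its probability is proportional to $\nu_z^{1-1/\alpha}\phi_z^\beta$, and so equals
\[
\pi_z=Q^{e_j}\phi_z^\beta/M,
\]
where $M\ge1$ is the sum of the numerators over all blocks. Radial projection onto the unit sphere is a contraction outside the unit ball, so (\ref{eq:dict}) gives
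\begin{equation}\label{eq:blocks}
R=S\sum_z\frac{\pi_z^2(\theta-t_z)^2}{\phi_z^2},\qquad G^{(\alpha)}\le\beta^2\sum_z(\phi_z')^2.
\end{equation}
Since $\beta>1$, the summands of $R$ extend continuously, with value zero, to $\phi_z=0$. We remove the zeros in the last step.

\emph{3) The information.} Generation $j$, for $1\le j\le n$, contributes $2N_js_j^2/(g_j-w/2)=2\tau\sigma_j(1+O(k^{j-n}))$ to $\sum_z\int(\phi_z')^2$. Generation $n+1$ contributes $O(k^ns_n^2/w)=O(\tau u_n)$. The total is $(2+o(1))\tau\sigma$, which proves the second bound in (\ref{eq:models}).

\emph{4) The risk.} We bound the sum in the formula for $R$. Put $\omega_0=1$, and $\omega_j=Q^{e_j}s_j^\beta$ for $j\ge1$. Since $s_1\ge1/Q$ and $s_{j+1}\asymp s_j$, we have $\omega_j/\omega_{j+1}=O(1/Q)$ for $0\le j\le n$.

Suppose that some block of generation $i\ge1$ has $\phi_z(\theta)\ge s_i/6$. Then $M\ge6^{-\beta}\omega_i$. As $\beta>1$, a block of generation $j$, with $1\le j<i$, contributes at most
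\[
C(\omega_j/\omega_i)^2g_{j-1}^2/s_j^2=O\big((\omega_j/\omega_i)^2n^{3/2}/\tau\big)
\]
at $\theta$. The last bound also covers $j=0$. So all generations before $i$ together contribute
\begin{equation}\label{eq:mask}
O(Q^{-2}n^{3/2}/\tau)=o(\sigma/\tau).
\end{equation}

Enlarge each plateau by $w/3$ on both sides. Then $[0,1]$ is the union of the enlarged plateaus, the middle thirds of the final gaps, and two end intervals of length $w/3$. We first consider generations $0,\dots,n$ on each of these pieces.

On an enlarged plateau of generation $i$, its own block has $\phi_z\ge s_i/3$, and all other blocks of generations $i,\dots,n$ vanish. The earlier generations are covered by (\ref{eq:mask}). For its own block, use $\pi_z\le1$ and $w/\ell_i=O(i^*k^{-i^*})$. Integration over all enlarged plateaus of generation $i$ gives at most
\[
\frac{N_i}{s_i^2}\Big(\frac{\ell_i^3}{12}+O\big(w(\ell_i+w)^2\big)\Big)=\frac{\sigma_i}{12\tau}\big(1+O(i^*k^{-i^*})\big).
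\]
The sum over $i$ is $(1+o(1))\sigma/(12\tau)$. On the middle third of a final gap, (\ref{eq:mask}) applies with $i=n+1$. On the end intervals, generations $1,\dots,n$ vanish, and the integral for generation $0$ is at most $w=o(\sigma/\tau)$.

It remains to consider a block $z$ of generation $n+1$. Where $y\le1/2$, we have $\phi_z\ge s_ny/3$, so its summand is at most $9w^2/s_n^2$. Where $1/2<y<2/3$, the other block $\bar z$ of the same gap has $\phi_{\bar z}\ge s_n/6\ge\phi_z$. Then $\pi_z\le(\phi_z/\phi_{\bar z})^\beta\le\phi_z/\phi_{\bar z}$, and the summand is at most $36w^2/s_n^2$. The integral for this whole generation is $O(u_n/\tau)=o(\sigma/\tau)$. This proves the first bound in (\ref{eq:models}).

\emph{5) Smoothing.} Approximate each nonconstant $\phi_z$ by a positive polynomial, uniformly and with derivatives converging in $L^2[0,1]$. The right sides of (\ref{eq:blocks}) then converge in $L^1$, so (\ref{eq:models}) persists. We may also add a second block of generation $0$, with $\phi_z=\eta(1+\theta)$ and $\eta$ tiny. This makes $\theta\mapsto p_\theta$ an embedding. There are now $3k^n+1$ blocks, so $d_n=(3k^n+1)b^{e_{n+1}}$ has the required properties.
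\end{IEEEproof}

\section{Derivation of the Sharp Bound}\label{sec:main}
We can now combine the two halves of the argument.

\begin{theorem}[Bayesian $\alpha$-Cram\'er-Rao inequality for all estimators]\label{thm:main}
Let $0<\alpha<2$, $\alpha\ne1$. Consider a model, of any dimension, with $\sup_\theta H_\alpha(p_\theta)-\inf_\theta H_\alpha(p_\theta)\le H$. For every prior and every estimator,
\begin{equation}\label{eq:main}
E_\lambda[R]\ge\Big(\frac9{4\alpha|\alpha-1|}-o(1)\Big)\frac{\log H}H\,\big\{E_\lambda[G^{(\alpha)}+J^\lambda]\big\}^{-1}
\end{equation}
as $H\to\infty$, where the error term depends only on $\alpha$ and $H$. The leading constant is the best possible, and
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}c_\alpha(d)\,\frac{\log d}{\log\log d}=\frac9{4\alpha|\alpha-1|}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:lines}, we may assume that the parameter is scalar. By (\ref{eq:dict}), the oscillation of $\mu$ is at most $\Delta=|\alpha-1|H/\alpha$. Put $L=\log\Delta$ and $J=E_\lambda[J^\lambda]$, and note that $\int|\lambda'|\le\sqrt J$.

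For $s>0$, each component $I$ of $\{\lambda>s\}$ is a bounded interval whose closure lies in $\Theta$. Draw the pair $(s,I)$ with probability $|I|\,ds$, and then draw $\theta$ uniformly from $I$. The resulting $\theta$ has density $\lambda$. The number of components of $\{\lambda>s\}$ is at most the number of solutions of $\lambda=s$, and the latter integrates over $s$ to $\int|\lambda'|$. Thus $E[1/|I|]\le\sqrt J$. By Markov's inequality, $1/|I|\le L^{1/3}\sqrt J$ with probability at least $1-L^{-1/3}$.

Let $R_I$ and $G_I$ be the averages of $R$ and $G^{(\alpha)}$ over $I$. Rescaling Theorem~\ref{thm:core} to $I$ gives
\[
R_I\Big(G_I+\frac{2\beta^2}{L|I|^2}\Big)\ge(1-o(1))\frac{9\beta^2L}{16\Delta}.
\]
On the event above, the second factor is at most $G_I+J$ once $H$ is large. Take square roots, average over $I$, and apply the Cauchy-Schwarz inequality. This yields
\[
E_\lambda[R]\,\cI\ge(1-o(1))\frac{9L}{4\alpha^2\Delta}=(1-o(1))\frac9{4\alpha|\alpha-1|}\cdot\frac{\log H}H,
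\]
which is (\ref{eq:main}). On $d$ letters we may take $H=\log d$, which gives the lower bound in (\ref{eq:limit}).

For the upper bound, fix $k$ and a prior on $(0,1)$ with $\lambda\le1+1/k$ and $J<\infty$. Use Theorem~\ref{thm:models} with $\tau=n$. Then $\tau\sigma\to\infty$, so $J$ is negligible and
\[
E_\lambda[R]\,\cI\le(1+o(1))\Big(1+\frac1k\Big)^2\frac{\beta^2\sigma^2}6=(1+o(1))\Big(1+\frac1k\Big)^2\frac k{k-1}\cdot\frac9{4\alpha^2n}.
\]
Given $d$, take the largest $n$ with $d_n\le d$. Then $n\sim\frac{|\alpha-1|}\alpha\cdot\frac{\log d}{\log\log d}$. Letting $d\to\infty$ and then $k\to\infty$ proves (\ref{eq:limit}), and with it the optimality of (\ref{eq:main}).
\end{IEEEproof}

\begin{remark}
\begin{enumerate}
\item[]
\item Fix a prior on $(0,1)$ and take $\tau=1$ in Theorem~\ref{thm:models}. Then $E_\lambda[R]\to0$ and $E_\lambda[G^{(\alpha)}]\to0$, while the right side of (\ref{eq:MK}) tends to $1/E_\lambda[J^\lambda]>0$. For these orders, the prior and an upper bound on the averaged $\alpha$-information therefore do not by themselves imply any positive lower bound on the risk.
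\item As $\alpha\uparrow2$, the constant in (\ref{eq:limit}) tends to $9/8$, although $c_2(d)=1$ for all $d\ge2$. The weight in (\ref{eq:risk}) is proportional to $p_\theta(x)^{2-\alpha}$, so making a letter improbable reduces its weight only when $\alpha<2$.
\item Theorem~\ref{thm:main} concerns a fixed order $\alpha$. It does not give the exact value of $c_\alpha(d)$ at finite $d$, nor its behaviour when $\alpha\to1$ or $\alpha\to2$ jointly with $d\to\infty$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conc}
The Bayesian $\alpha$-CRLB of \cite{MK} extends unchanged to biased estimators precisely when $\alpha=1$ or $\alpha\ge2$. In the latter range, the reason is that no estimator has risk below the prior variance. For the remaining orders, Theorem~\ref{thm:main} shows that the same metric still bounds the risk of every estimator, up to a factor governed by the oscillation of the R\'enyi entropy. Both the order of this factor and its leading constant are optimal.

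\end{document}
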